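# Pseudo-Sensitivities of Reset Control Systems Are Not Subject to the Waterbed Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far reset control can lower a closed-loop frequency response when all harmonics are counted. The data are a known, strictly proper, rational single-input single-output plant, a stabilizing linear controller, and a Lipschitz profile $\sigma(\omega)\in(0,1]$. The profile equals one outside a compact set of positive frequencies on which the process sensitivity does not vanish. For every $\varepsilon>0$ a quadratically stabilizing controller is constructed whose only non-linearity is to reset some states to zero when the tracking error is zero. At every frequency all solutions converge to one periodic response, and its error equals $\sigma(\omega)$ times the error of the linear design, up to $\varepsilon$ times the amplitude of the latter. For arbitrary inputs, from rest, the $L_2$ norm of the error is at most $1+\varepsilon$ times that of the linear design. Thus the pseudo-sensitivity is not constrained by Bode's integral, even for unstable and non-minimum phase plants. If the guarantee for arbitrary inputs is dropped and the reset is triggered by an internal signal, one reset state suffices to assign both gain and phase on such a set.

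**Index Terms**—Bode integral, convergence, pseudo-sensitivities, reset controllers, waterbed effect.

## I. Introduction

Industrial feedback loops are mostly designed by shaping the sensitivity function with a linear controller. This procedure has a hard limit. Bode's integral forces attenuation in one frequency band to be paid for by amplification in another, and unstable poles and non-minimum phase zeros raise the price [1], [2]. This is known as the waterbed effect.

Reset controllers, such as the Clegg Integrator [3] and the First Order Reset Element (FORE) [4], were introduced to escape the limits of linear design. In the time domain they provably meet overshoot specifications that no linear controller meets [5]. In the frequency domain the case for them rests largely on the Describing Function (DF) [6], [7], and breaking the waterbed effect is regarded as their main purpose in precision motion control [8]. However, the DF ignores the harmonics created by the resets. These can be estimated [9] and reduced [8], but recent designs still show bands in which the error exceeds that of the linear baseline [10].

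Dastjerdi et al. [11] introduced an exact performance measure, the pseudo-sensitivity. It is the peak steady-state error caused by a unit sinusoid. This makes the basic question precise: *does the waterbed effect return once all harmonics are counted?* To our knowledge this question has not been answered. Results for other non-linear controllers point both ways. Non-linearity does not improve optimal worst-case attenuation in the setting of [12], and an entropy version of Bode's integral holds for a class of non-linear loops [13]. On the other hand, adaptive controllers reject sinusoids of unknown frequency [14], [15]. They do so with multipliers and estimators, which a reset controller lacks. A reset controller is linear once its reset instants are given, and these instants are the zeros of the very signal that has to be made small.

This paper answers the question in the negative. Given a known plant and a stabilizing linear design, the sensitivity can be multiplied, to any accuracy, by any Lipschitz factor in $(0,1]$ on a compact band of positive frequencies free of zeros of the process sensitivity. Elsewhere it is left unchanged to the same accuracy. The reset law is the classical one, and convergence from every initial condition is proved at every frequency. Moreover, from rest, no input makes the $L_2$ norm of the error larger than $1+\varepsilon$ times that of the linear design. For plants of relative degree at least two, and controllers of finite peak gain, this factor cannot be replaced by one. These are existence results: the controllers have high order and long memory, and the improvement is claimed for single sinusoids only.

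Several ingredients are borrowed. The plug-in structure and the idea of tuning a narrow-band filter to an estimated frequency come from adaptive disturbance rejection [14], [15]. The moment condition that makes the filter insensitive to frequency errors is analogous to the one used in robust repetitive control [16]. The finite-dimensional realization is a version of Szász's approximation operator [17].

Section II fixes the setting. Section III constructs the controller and proves the main result. Section IV treats controllers with one reset state. Examples are given in Section V and conclusions in Section VI. Three technical lemmas are proved in the Appendices.

## II. Preliminaries

Let $G(s)$ be a real-rational, strictly proper, single-input single-output plant, with $y=G(u+d)$ and $e=r-y$. The reference $r$ is continuous, and the disturbance $d$ is measurable and locally bounded. A classical reset controller is described by

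$$
\begin{cases}
\dot x_r=A_rx_r+B_re, & e\neq0,\\
x_r^+=A_\rho x_r, & e=0,\\
u=C_rx_r+D_re,
\end{cases}
\qquad A_\rho=\operatorname{diag}(0,I).\tag{1}
$$

In this paper every reset state is a FORE, that is, a stable first order lag which is reset to zero.

**Definition 1.** A solution of the closed loop comes with a closed *reset set* $Z$ such that $e=0$ on $Z$, and $e$ does not take both signs on any interval disjoint from $Z$. The state of a FORE at time $t$ is obtained by integrating its flow from zero at the last point of $Z\cap(-\infty,t]$, or from its initial condition if there is no such point.

This includes the usual solutions. It also allows reset instants to accumulate, so no well-posedness assumption is needed. Solutions exist for all time (Lemma 10), and the results below hold for every solution.

**Definition 2** ([11]). Suppose that, for $r=\sin(\omega t)$ and $d=0$, the error of every solution converges to the same periodic function $\bar e$. The magnitude of the *pseudo-sensitivity* is $|S_\infty(j\omega)|=\max_t\bar e(t)$. The magnitudes $|T_\infty|$ (from $r$ to $y$) and $|PS_\infty|$ (from $d$ to $e$) are defined in the same way.

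Let $C_{\mathfrak L}$ be a proper linear controller which internally stabilizes $G$. Its sensitivity and process sensitivity are $S=1/(1+GC_{\mathfrak L})$ and $P=GS$. Its error and control input from rest are denoted by $e_L=Sr-Pd$ and $u_L$. If $GC_{\mathfrak L}$ has relative degree at least two, then [2]

$$\int_0^\infty\ln|S(j\omega)|\,d\omega=\pi\sum_i\operatorname{Re}p_i\ge0,\tag{2}$$

where the $p_i$ are the open-loop poles in the open right half plane. All our controllers have the form

$$u=C_{\mathfrak L}e+q,\qquad v=e+Pq,\qquad q=\mathcal Qv.\tag{3}$$

**Lemma 1.** Let $\mathcal Q$ be a loop-free interconnection of stable linear filters and FOREs. Then the closed loop is quadratically stable, and bounded inputs give bounded states, whatever the reset instants are. From rest,

$$v=e_L,\qquad e=e_L-Pq,\qquad u=u_L+Sq.\tag{4}$$

For other initial conditions (4) holds up to exponentially decaying terms.

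*Proof.* Let $\zeta$ be the state of the loop formed by $G$ and $C_{\mathfrak L}$. Realize $P$ in (3) by a copy of this loop, with state $\hat\zeta$, driven by $q$ only. Then $\zeta-\hat\zeta$ is the state of a stable linear system with inputs $r,d$ and output $v$. This gives (4).

Order the states as $\zeta-\hat\zeta$, the blocks of $\mathcal Q$, and $\hat\zeta$. The flow matrix is then block triangular with Hurwitz diagonal blocks. Sum quadratic Lyapunov functions of the blocks, with weights decreasing sufficiently fast. For $r=d=0$ this sum decays exponentially along flows. Each FORE contributes a multiple of the square of its state, so the sum does not increase at resets. Boundedness follows block by block. ∎

This Lyapunov function has the form used in the $H_\beta$ condition [18], with $\beta=0$. Convergence will be proved directly and is not deduced from that condition.

The norm of $L_p[0,t]$ is denoted by $\|\cdot\|_{p,t}$. For an operator $(\mathcal Kv)(t)=\int_0^\infty k(t,\tau)v(t-\tau)\,d\tau$ we put

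$$\|\mathcal K\|_*=\int_0^\infty\sup_t|k(t,\tau)|\,d\tau.$$

By Young's inequality this bounds the $L_p$ gain for all $p\in[1,\infty]$. Outside transfer functions, $s$ denotes a time variable.

## III. Shaping the Pseudo-Sensitivity

The desired improvement is described by a function $\sigma$ satisfying the following assumption.

**Assumption 1.** The function $\sigma:(0,\infty)\to(0,1]$ is Lipschitz. The function $m=1-\sigma$ has a non-empty compact support $\Omega\subset(0,\infty)$, and $P(j\omega)\ne0$ on $\Omega$.

Let

$$F(s)=\frac{s}{(s+1)^3},\qquad f(\omega)=|F(j\omega)|,\qquad b(\omega)=\frac{m(\omega)}{P(j\omega)F(j\omega)},$$

with $b=0$ outside $\Omega$. Then $b$ is Lipschitz, $f(\omega)\le\min(1/2,\omega)$, and $\int_0^\infty f=1$. Choose compact intervals $\Omega_1,\Omega_2\subset(0,\infty)$ with $\Omega\subset\operatorname{int}\Omega_1$ and $\Omega_1\subset\operatorname{int}\Omega_2$. Put $D=\pi/\min\Omega_2$.

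The construction has four parameters, chosen in this order:

1. a small $\alpha>0$ with $(1+\alpha)\max m<1$;
2. a small tolerance $\eta>0$;
3. a large window length $T\ge\max(1,4D)$;
4. a large corner frequency $\lambda$.

The letter $c$ denotes positive constants which may depend on the data and on $\alpha$, but not on $\eta,T,\lambda,t,\omega$ or $Z$. The symbol $o(1)$ denotes a quantity which, for fixed $\alpha$ and $\eta$, is made arbitrarily small by taking $T$ and then $\lambda$ large, **uniformly in $t$, $\omega$ and $Z$**. All lemmas are understood for $\eta$ small and $T,\lambda$ large. We put $\varphi_*=\arcsin((1+\alpha)\max m)<\pi/2$.

### A. A Filter Scheduled by the Reset Instants

The weight which a reset system gives at time $t$ to its input at time $t-\tau$ can depend only on the resets between these two times. We first design a narrow-band filter which respects this restriction.

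*Envelope.* Choose a Lipschitz function $\kappa_0$ on $\mathbb R$, supported in some interval $[2,L_0]$, with

$$0\le\kappa_0(\xi)\le\alpha e^{-\alpha\xi},\qquad\int\kappa_0\ge1-3\alpha .$$

Choose a Lipschitz function $\chi$, supported in some interval $[L_0,L]$, with $\int\chi=0$, $\int\xi\chi(\xi)\,d\xi=1$ and $\int|\chi|\le\alpha/L_0$. Two opposite bumps far apart have these properties. For a non-increasing $g:[2,L_0]\to[0,1]$ put

$$\kappa[g]=\kappa_0g-\chi\int\xi\,\kappa_0(\xi)g(\xi)\,d\xi.$$

The function $\kappa=\kappa[g]$ has zero first moment and total variation at most $c$. Hence $\hat\kappa(\vartheta)=\int\kappa(\xi)e^{-j\vartheta\xi}d\xi$ satisfies $\hat\kappa(0)=\int\kappa_0g$, and

$$\int|\kappa|\le1+\alpha,\qquad|\hat\kappa(\vartheta)-\hat\kappa(0)|\le c\vartheta^2,\qquad|\hat\kappa(\vartheta)|\le c/|\vartheta|.\tag{5}$$

*Frequency estimate.* For a closed set $Z\subset\mathbb R$ let $h(s)=\min(D,\operatorname{dist}(s,Z))$. With $\Lambda(x)=\operatorname{dist}(x,\pi\mathbb Z)$, define the triangular wave

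$$W_{\omega,\varphi}(s)=\min\big(D,\ \Lambda(\omega s+\varphi(s))/\omega\big).$$

Thus $h=W_{\omega,0}$ when $Z$ is the zero set of $\sin(\omega s)$. For $\nu\in\Omega_2$ and $I_t=[t-D-T,\,t-D]$ let

$$\Delta_t(\nu)=\min_{\theta\in\mathbb R}\frac1T\int_{I_t}|h-W_{\nu,\theta}|\,ds.$$

We call $\nu$ *active at* $t$ if $\Delta_t(\nu)<2\eta$. Fix $c_0$, depending only on $\Omega_2$, with the following property. If $\nu,\omega\in\Omega_2$ and $|\nu-\omega|\le\eta/(c_0T)$, then $|W_{\nu,\theta}-W_{\omega,0}|\le\eta/2$ on every interval of length $T$ at one end of which the two phases agree. With $[x]_0^1=\min(1,\max(0,x))$ define

$$\pi_t(\nu)=\frac{c_0T}{\eta}\Big[2-\frac{\Delta_t(\nu)}\eta\Big]_0^1,\qquad M_t=\int_{\Omega_2}\pi_t,\qquad p_t=\frac{\pi_t}{\max(1,M_t)}.$$

*Gate.* Put

$$\gamma_t=[M_t-1]_0^1,\qquad g_t(\xi)=\min_{t-(\xi-2)T\le t'\le t}\gamma_{t'},\qquad\kappa_t=\kappa[g_t].$$

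The minimum makes the filter discard what it has stored whenever the resets become irregular.

*Filter.* For a Lipschitz complex function $\beta$ supported in $\Omega$, let $Q_\beta$ be the operator with kernel

$$k^Z_\beta(t,\tau)=\frac2T\,\kappa_t(\tau/T)\int_{\Omega_2}p_t(\nu)\operatorname{Re}\big(\beta(\nu)e^{j\nu\tau}\big)\,d\nu.\tag{6}$$

The functions $p_t$ and $\kappa_t$ depend only on the values of $h$ on $J_t=[t-D-(L_0-1)T,\ t-D]$.

**Lemma 2.** The following statements hold for every closed set $Z$.

(a) $k_\beta^Z(t,\tau)$ depends on $Z$ only through $Z\cap(t-\tau,t)$.

(b) If $\nu$ is active at $t$, $\nu'$ is active at $t'$, and $|t-t'|\le3T/4$, then $T|\nu-\nu'|\le c\eta$.

(c) The function $t\mapsto\gamma_t$ is continuous, and

$$\|p_t-p_{t'}\|_1+|\kappa_t(\xi)-\kappa_{t'}(\xi')|\le\frac c\eta\Big(\frac{|t-t'|}T+|\xi-\xi'|\Big).$$

If $h',p'_t,\kappa'_t$ correspond to a second set $Z'$, then

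$$\|p_t-p'_t\|_1+\sup|\kappa_t-\kappa'_t|\le\frac c{\eta T}\int_{J_t}|h-h'|.$$

(d) Let $\omega>0$ and $|h-W_{\omega,0}|\le\eta/2$ on $J_t$. Then every $\nu$ active at $t$ satisfies $T|\nu-\omega|\le c\eta$. If $\omega\in\Omega_1$, then $\int p_t=1$ and $\kappa_t=\kappa[1]$. If $\omega\notin\Omega_1$, then $k^Z_\beta(t,\cdot)=0$.

*Proof.* (a) The function $\Delta_{t'}$ depends only on $Z\cap(t'-2T,t')$. Hence $p_t$ and $g_t(\xi)$ depend only on $Z\cap(t-\xi T,t)$, for $\xi\in[2,L_0]$. The claim follows because $\kappa_0$ vanishes for $\xi\le2$ and $\chi$ vanishes for $\xi\le L_0$.

(b) The interval $I_t\cap I_{t'}$ has length at least $T/4$, and on it the two minimizing waves are within $4\eta T$ in $L_1$. Translate time so that one of them has zero phase, and apply Lemma 8 of Appendix I.

(c) By (b), the support of $\pi_t$ has measure at most $c\eta/T$. Therefore a uniform change of size $\delta$ in $\Delta_t$, caused by changing $t$ or $Z$, changes $\pi_t$ by at most $c\delta/\eta$ in $L_1$. The same bound follows for $p_t$ and $\gamma_t$. Now $|\Delta_t-\Delta_{t'}|\le D|t-t'|/T$ and $|\Delta_t-\Delta'_t|\le T^{-1}\int_{I_t}|h-h'|$. The resulting bounds pass to the minimum $g_t$ and to $\kappa_t$.

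(d) The first claim follows from Lemma 8 and the triangle inequality. If $\omega\notin\Omega_1$, it shows that no active frequency lies in $\Omega$. If $\omega\in\Omega_1$, the choice of $c_0$ gives $\Delta_{t'}(\nu)\le\eta$ for $|\nu-\omega|\le\eta/(c_0T)$, at all times $t'$ entering $g_t$. Hence $M_{t'}\ge2$ and $\gamma_{t'}=1$. ∎

### B. Realization by First Order Reset Elements

Let $\lambda N(\tau)$ count the points in $(0,\tau]$ of a Poisson process of rate $\lambda$, with $N(\tau)=0$ for $\tau\le0$. The randomness only serves to write a deterministic impulse response. Put $X=\sup\{\tau:N(\tau)\le LT\}$, and define the event

$$\mathcal G=\{|N(\tau)-\tau|\le\lambda^{-1/4}\ \text{for all }\tau\in[0,LT+1]\}.$$

Kolmogorov's maximal inequality gives $\Pr(\mathcal G^c)\le(LT+1)\lambda^{-1/2}$. The variable $X$ is a sum of $\lfloor\lambda LT\rfloor+1$ independent exponential variables of mean $1/\lambda$, so its moments remain bounded as $\lambda\to\infty$.

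**Lemma 3.** There is a finite loop-free network $Q$ of first order lags and FOREs whose kernel, for every reset set $Z$, is

$$\mathbb E\,k_b^{\tilde Z}(t,N(\tau)),\qquad\tilde Z=\{t-N(t-z):z\in Z\}.\tag{7}$$

Moreover, for fixed stable proper transfer functions $H_1,H_2$,

$$\|H_1QH_2-Q_\beta\|_*=o(1),\qquad\beta(\nu)=H_1(j\nu)b(\nu)H_2(j\nu).\tag{8}$$

*Proof.* Let $w$ be the input of the network. For each integer $0\le i\le\lambda LT$ and each $E\subset\{0,\dots,i\}$ introduce a state

$$\dot x_{0,E}=-\lambda x_{0,E}+w,\qquad\dot x_{i,E}=-\lambda x_{i,E}+\lambda x_{i-1,E\setminus\{i\}}\quad(i\ge1),$$

which is reset if and only if $i\in E$. By variation of constants, the kernel of $x_{i,E}$ at $(t,\tau)$ is

$$\int_{t-\tau<z_1<\dots<z_i<t}\lambda^ie^{-\lambda\tau}\,\mathbf 1[R\cap E=\emptyset]\,dz_1\cdots dz_i.$$

Here $z_0=t-\tau$, $z_{i+1}=t$, and $R=\{l:Z\cap(z_l,z_{l+1}]\ne\emptyset\}$. This integral is the probability that a Poisson process has exactly $i$ points in $(t-\tau,t)$ and that $R\cap E=\emptyset$.

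The functions $R\mapsto\mathbf 1[R\cap E=\emptyset]$ are the multilinear monomials in the variables $\mathbf 1[l\notin R]$. They therefore span all real functions of $R$. Choose weights $\varrho_{i,E}$ such that, for all $R\subset\{0,\dots,i\}$,

$$\sum_E\varrho_{i,E}\mathbf 1[R\cap E=\emptyset]=k_b^{(R-i)/\lambda}(0,i/\lambda),$$

and let $\sum_{i,E}\varrho_{i,E}x_{i,E}$ be the output. Count the Poisson points backwards from $t$. A reset $z\in(z_l,z_{l+1}]$ then has $N(t-z)=(i-l)/\lambda$. Lemma 2(a) and time invariance yield (7).

On $\mathcal G$, passing from $Z$ to $\tilde Z$ changes $h$ on $J_t$ by at most $\lambda^{-1/4}$. By Lemma 2(c), the kernels $k_b^{\tilde Z}(t,N(\tau))$ and $k_b^Z(t,\tau)$ then differ by at most $c\lambda^{-1/4}/\eta$, and both vanish for $\tau>LT+1$. The event $\mathcal G^c$ contributes at most $c\,\mathbb E[(X+LT)\mathbf 1_{\mathcal G^c}]$ to $\|Q-Q_b\|_*$. Hence $\|Q-Q_b\|_*=o(1)$.

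The kernel of $H_1Q_bH_2$ is the integral of $k_b^Z(t-\tau_1,\tau-\tau_1-\tau_2)$ against the impulse responses of $H_1$ and $H_2$. In this expression replace $p_{t-\tau_1}$ by $p_t$, and $\kappa_{t-\tau_1}((\tau-\tau_1-\tau_2)/T)$ by $\kappa_t(\tau/T)$. The result is exactly $k^Z_\beta(t,\tau)$. By Lemma 2(c) the replacement error is at most $c(\tau_1+\tau_2)/(\eta T^2)$. It is supported on a set of $\tau$ of measure at most $2LT$ which does not depend on $t$. The impulse responses have finite first moments, so $\|H_1Q_bH_2-Q_\beta\|_*\le c/(\eta T)$. ∎

From now on the controller is (3) with $\mathcal Q=QF$, and all FOREs are reset at the zeros of $e$. It has the form (1).

### C. Performance for Arbitrary Inputs

**Lemma 4.** From rest, for every solution and every $t$,

$$\|e\|_{2,t}\le\big(1+8\alpha+\sqrt{8\alpha}+c\eta+o(1)\big)\|e_L\|_{2,t}.$$

*Proof.* By (4), $e=(I-PQF)e_L$. By (8), $\|PQF-Q_m\|_*=o(1)$. It remains to bound the $L_2$ gain of $I-Q_m$.

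Replacing $\kappa_t$ by $\kappa_0g_t$ costs at most $2\alpha$. Since $g_t=\int_0^1\mathbf 1[g_t>l]\,dl$, it suffices by convexity to treat the kernel with $\mathbf 1[g_t>l]$ in place of $g_t$, for a fixed $l\in(0,1)$.

This kernel vanishes unless $t$ lies in a component $(t_-,t_+)$ of the open set $\{t:\gamma_t>l\}$. Here $t_-$ is finite, because no frequency is active before the first reset. In terms of the input time $s=t-\tau$, the indicator equals one exactly when $s>t_--2T$.

Delete the part of the kernel with $t_--2T<s\le t_-$. This part is bounded by $(2\alpha/T)e^{-\alpha(t-s)/T}$. Its integral over $s$ is at most $4\alpha$ and its integral over $t$ is at most $2$. By Schur's test the deletion costs at most $\sqrt{8\alpha}$. What remains acts separately on each component.

On a component $p_t$ is a probability density. Put

$$\bar\nu(t)=\int\nu\,p_t(\nu)\,d\nu,\qquad\dot\theta=\bar\nu,\qquad\mu=\sqrt{m(\bar\nu)}\le1.$$

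Let $s<t$ lie in the component, with $t-s\le L_0T$, and let $\nu$ be active at $t$. Repeated use of Lemma 2(b) gives $|\nu-\bar\nu|\le c\eta/T$ on $[s,t]$. Since $\mu(t)\mu(s)$ lies between $\mu(t)^2$ and $\mu(s)^2$,

$$|m(\nu)\cos(\nu(t-s))-\mu(t)\mu(s)\cos(\theta(t)-\theta(s))|\le c\eta.$$

At a further cost of $6\alpha+c\eta$, the kernel on each component may therefore be replaced by

$$\frac{2\alpha}Te^{-\alpha(t-s)/T}\mu(t)\mu(s)\cos(\theta(t)-\theta(s)).$$

The output of this kernel for the input $v$ is $\hat v=2\mu\operatorname{Re}(e^{j\theta}z)$, where

$$(T/\alpha)\dot z=-z+\mu e^{-j\theta}v,\qquad z(t_-)=0.$$

We have $(T/\alpha)\frac d{dt}|z|^2=-2|z|^2+\hat vv$ and $\hat v^2\le4|z|^2$. Hence

$$(v-\hat v)^2\le v^2-\frac{2T}\alpha\frac d{dt}|z|^2.$$

Integrating over each component, and noting that $\hat v=0$ elsewhere, shows that $v\mapsto v-\hat v$ has gain at most one. Adding the costs gives the claim. ∎

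### D. Convergence for Sinusoidal Inputs

Let $r$ and $d$ be sinusoids of frequency $\omega>0$, and suppose that the steady state of $e_L$ is not zero. After scaling and shifting time it equals $\sin(\omega t)$.

For any closed $Z\subset\mathbb R$, let $q_Z$ be the response of $QF$ to $\sin(\omega t)$ on the whole time axis when the resets are imposed on $Z$. Put $e_Z=\sin(\omega t)-Pq_Z$. The network forgets its past exponentially fast, uniformly in the resets. Hence, if the reset set of a solution agrees with $Z$ after some time, then

$$q-q_Z\to0,\qquad e-e_Z\to0,\qquad\dot e-\dot e_Z\to0,\tag{9}$$

where derivatives are understood almost everywhere. Define

$$a(t)=1-m(\omega)\int p_t(\nu)\,\hat\kappa_t(T(\omega-\nu))\,d\nu,\qquad\varphi(t)=\arg a(t).$$

By (5), $|a-1|\le(1+\alpha)\max m<1$, so $|a|\ge1/c$ and $|\varphi|\le\varphi_*$. By Lemma 2(c), $\varphi$ has Lipschitz constant at most $c/(\eta T)$. If $\omega\notin\Omega$, then $a=1$ and $\varphi=0$.

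Let $\vartheta(t)$ be the supremum of $T|\nu-\omega|$ over the frequencies active at $t$, or zero if there are none. Since $\hat\kappa_t(0)$ is real, (5) gives

$$|\varphi(t)|\le c\,\vartheta(t)^2.\tag{10}$$

**Lemma 5.** For every closed set $Z$,

$$e_Z=|a|\sin(\omega t+\varphi)+o(1)f(\omega),\qquad\dot e_Z=\omega|a|\cos(\omega t+\varphi)+o(1)f(\omega).\tag{11}$$

The zeros of $e_Z$ are sign changes. There is exactly one, $t_k$, for each integer $k$, and

$$|\omega t_k+\varphi(t_k)-k\pi|=o(1)\min(1,\omega).\tag{12}$$

For large $t$ the same statements hold for the error of any solution with reset set $Z$.

*Proof.* By (6), $Q_\beta$ multiplies $e^{j\omega t}$ by

$$\int p_t(\nu)\big[\beta(\nu)\hat\kappa_t(T(\omega-\nu))+\overline{\beta(\nu)}\,\hat\kappa_t(T(\omega+\nu))\big]d\nu.\tag{13}$$

By the last bound in (5), the second term is at most $c/T$. So is the effect of replacing $\beta(\nu)$ by $\beta(\omega)$ in the first term, because $\beta$ is Lipschitz. Apply (8) to the input $\operatorname{Im}(F(j\omega)e^{j\omega t})$, with $H_2=1$ and with $H_1=P$ or $H_1=sP$. Since $PbF=m$, this gives (11).

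The phase $\omega t+\varphi(t)$ is strictly increasing. Where it is within $\pi/4$ of $k\pi$, (11) shows that $e_Z$ is strictly monotone and changes sign. Elsewhere $e_Z\neq0$. This and (11) give (12). The last claim follows from (9). ∎

The next lemma rules out a permanent lock on a wrong frequency, as well as endless switching of the gate.

**Lemma 6.** Every solution satisfies $|t_k-k\pi/\omega|\le\eta/4$ for all large $k$.

*Proof.* For $\omega\notin\Omega$ this is (12). Let $\omega\in\Omega$ and consider large times only. By Lemma 5, $h=W_{\omega,\varphi}+o(1)$. Hence, for each $\nu$ active at $t$, Lemma 8 provides an affine function $\ell$ with

$$\dot\ell=\nu-\omega,\qquad|\ell|<\pi/2\ \text{ on }I_t,\qquad\int_{I_t}|\varphi-\ell|\le c\eta T.\tag{14}$$

We first show that $|\varphi|\le\eta^{2/3}$ on some late interval of length $T/2$. If there are arbitrarily late intervals of this length on which no frequency is active, then $\varphi=0$ on them.

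Otherwise, let $\nu$ be active at a late time $s_0$. We can choose times $s_1,\dots,s_n$, each with an active frequency, such that $T/4\le s_{i+1}-s_i\le3T/4$. Let $\ell_0,\dots,\ell_n$ be the corresponding functions in (14). Consecutive windows overlap on a length of at least $T/4$, and on the overlap $\int|\ell_i-\ell_{i+1}|\le c\eta T$. By inequality (18) of Appendix I, $|\ell_i-\ell_{i+1}|\le c\eta n$ at the time $s_n-D$. Summing over $i$ gives

$$|\ell_0(s_n-D)|\le\pi/2+c\eta n^2.$$

Since $|\ell_0(s_0-D)|\le\pi/2$, it follows that

$$T|\nu-\omega|\,n/4\le\pi+c\eta n^2.$$

Taking $n=\lceil\eta^{-1/2}\rceil$ yields $\vartheta(s_0)\le c\sqrt\eta$. By (10), $|\varphi|\le c\eta\le\eta^{2/3}$ at all late times.

Now suppose that $|\varphi|\le\eta^{2/3}$ on $[t-T/2,t]$. Applying (14) and (18) on $[t-T/2,\,t-D]$ gives $\vartheta(t)\le c\eta^{2/3}$. By (10),

$$|\varphi(t)|\le c\eta^{4/3}<\eta^{2/3}.$$

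As $\varphi$ is continuous, the bound $|\varphi|\le\eta^{2/3}$ can never be lost afterwards. Hence $|\varphi|\le c\eta^{4/3}$ at all later times, and (12) gives the claim. ∎

**Lemma 7.** There is a periodic solution with reset instants $t_k^*=t_0^*+k\pi/\omega$, where $|t_0^*|\le\eta/4$. The signals $e$ and $u$ of every solution converge to those of this periodic solution.

*Proof.* Let $\mathcal Z$ be the complete metric space of sequences $(t_k)_{k\in\mathbb Z}$ with $|t_k-k\pi/\omega|\le\eta/4$, with the distance $\|Z-Z'\|=\sup_k|t_k-t_k'|$. We identify a sequence with its range. For $Z\in\mathcal Z$ let $\Psi(Z)$ be the sequence of zeros of $e_Z$.

Lemma 2(d) and (10) give $|\varphi|\le c\eta^2$, and $\varphi=0$ unless $\omega\in\Omega$. By (12), $\Psi$ maps $\mathcal Z$ into itself. The $k$-th zero lies in the interval $|\omega t-k\pi|\le\pi/8$, on which $e_Z$ is monotone with $|\dot e_Z|\ge\omega/c$. Lemma 9 of Appendix II therefore gives

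$$\|\Psi(Z)-\Psi(Z')\|\le\frac c\omega\sup|e_Z-e_{Z'}|\le\tfrac12\|Z-Z'\|.\tag{15}$$

Let $Z^*$ be the unique fixed point. The map $\Psi$ commutes with the shift $(t_k)\mapsto(t_{k+1}-\pi/\omega)$, so $Z^*$ is invariant under this shift. Hence $Z^*$ defines a solution with $e_{Z^*}(t+\pi/\omega)=-e_{Z^*}(t)$.

Take any solution, with late reset instants $t_k$. Let $Z^n$ consist of $t_k^*$ for $k<n$ and of $t_k$ for $k\ge n$. By Lemma 6, $Z^n\in\mathcal Z$ for large $n$. The late $t_k$ lie in the above intervals of monotonicity, by (12) and the proof of Lemma 6. Using $e(t_k)=0$, (9), and the second inequality in (15), we obtain

$$\limsup_k|t_k-t_k^*|\le\frac c\omega\limsup_k|e_{Z^*}(t_k)-e_{Z^n}(t_k)|\le\tfrac12\sup_{k\ge n}|t_k-t_k^*|.$$

Letting $n\to\infty$ gives $t_k-t_k^*\to0$. Thus $\|Z^n-Z^*\|\to0$, and (9) with Lemma 9 gives $q-q_{Z^*}\to0$. The claim follows from (4). ∎

### E. Achievable Pseudo-Sensitivities

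**Theorem 1.** Let $G$ be real-rational and strictly proper, let $C_{\mathfrak L}$ internally stabilize it, and let $\sigma$ satisfy Assumption 1. For every $\varepsilon>0$ there is a finite-dimensional reset controller (1) with the following properties.

(i) The closed loop is quadratically stable, and bounded inputs give bounded states.

(ii) From rest, for all inputs, all $t>0$ and all $p\in[1,\infty]$,

$$\|e\|_{2,t}\le(1+\varepsilon)\|e_L\|_{2,t},$$

$$\|u-u_L\|_{p,t}\le(2+\varepsilon)\max_{\omega\in\Omega}\frac{1-\sigma(\omega)}{|G(j\omega)|}\,\|e_L\|_{p,t}.$$

(iii) Let $r$ and $d$ be sinusoids of any common frequency $\omega>0$, and let $\operatorname{Im}(v_0e^{j\omega t})$ be the steady state of $e_L$. From every initial condition, $(e,u)$ converges to the same $2\pi/\omega$-periodic pair $(\bar e,\bar u)$. If $v_0\ne0$, this steady state has exactly two resets per period. For all $t$,

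$$\big|\bar e(t)-\sigma(\omega)\operatorname{Im}(v_0e^{j\omega t})\big|\le\varepsilon|v_0|\frac{\omega}{(1+\omega^2)^{3/2}}.\tag{16}$$

*Proof.* Item (i) is Lemma 1. The first bound in (ii) is Lemma 4. For the second, $u-u_L=SQFe_L$ and $SbF=m/G$. By (5), (6) and (8),

$$\|SQF\|_*\le2(1+\alpha)\max|m/G|+o(1).$$

If $v_0=0$ in (iii), then $v$, $q$ and $e$ tend to zero. Otherwise normalize to $v_0=1$ and apply Lemma 7. For the periodic solution, $a=1=\sigma(\omega)$ when $\omega\notin\Omega$. When $\omega\in\Omega$, Lemma 2(d) and (5) give $|a-\sigma(\omega)|\le3\alpha+c\eta^2$. Since $f$ has a positive minimum on $\Omega$, (11) gives (16).

All requirements are met by choosing $\alpha$, $\eta$, $T$ and $\lambda$ in this order, and none of these choices depends on $\omega$. ∎

**Corollary 1.** The controller of Theorem 1 satisfies, at every $\omega>0$,

$$\big||S_\infty|-\sigma|S|\big|\le\varepsilon f|S|,\qquad\big||T_\infty|-|1-\sigma S|\big|\le\varepsilon f|S|,\qquad\big||PS_\infty|-\sigma|P|\big|\le\varepsilon f|P|.$$

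If $\varepsilon\le\min\sigma$, then

$$\Big|\int_0^\infty\ln|S_\infty|\,d\omega-\int_0^\infty\ln|S|\,d\omega-\int_0^\infty\ln\sigma\,d\omega\Big|\le\frac{2\varepsilon}{\min\sigma}.\tag{17}$$

In particular, for every non-zero plant the Bode integral of the pseudo-sensitivity can be made arbitrarily negative.

*Proof.* The first three bounds follow from (16). For (17) use $f\le1/2$, $\int f=1$, and $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$. ∎

**Corollary 2.** Suppose that $G$ has no zeros on the imaginary axis. For all $\omega_b,\delta>0$ there is a quadratically stabilizing controller (1) whose pseudo-sensitivity exists at every frequency and satisfies

$$|S_\infty(j\omega)|\le\delta\quad(0<\omega\le\omega_b),\qquad|S_\infty(j\omega)|\le1+\delta\quad(\omega>0).$$

*Proof.* Stabilize $G(s)/s$ by a controller without imaginary poles, which a small perturbation ensures. Let $C_{\mathfrak L}$ be this controller divided by $s$. Then $S(0)=0$, $S(\infty)=1$, and $P(j\omega)\ne0$ for $\omega>0$. Choose $0<\omega_0<\omega_b<\omega_1$ such that $|S|\le\delta/2$ below $\omega_0$ and $|S|\le1+\delta/2$ above $\omega_1$. Apply Corollary 1 with $\varepsilon=\delta/(2\|S\|_\infty)$ and with $\sigma\le\varepsilon$ on $[\omega_0,\omega_1]$. ∎

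**Remark 1.** The modulus margin of the linear design is retained, in the following sense. Replace the plant by $G/(1+\Delta)$, with $\Delta$ a stable transfer function. This amounts to replacing $r$ by $r+\Delta r-\Delta e$. By Theorem 1(ii), the $L_2$ gain from $(r,d)$ to $e$ stays finite whenever $(1+\varepsilon)\|S\Delta\|_\infty<1$.

The factor $1+\varepsilon$ in Theorem 1(ii) cannot in general be replaced by one.

**Theorem 2.** Let $G$ have relative degree at least two and let $d=0$. Suppose that a controller defines, from rest, a causal map from $r$ to $u$ such that, for some constant $c$ and for all $r$ and $t$,

$$\|e\|_{2,t}\le\|e_L\|_{2,t},\qquad\|u-u_L\|_{\infty,t}\le c\|e_L\|_{\infty,t}.$$

Then $e=e_L$ for every $r$.

*Proof.* Since $S^{-1}$ is proper, every continuous $e_L$ is produced causally by some $r$. Put $z=e_L-e=G(u-u_L)$, and suppose that $z(t_1)>0$ for some input. The case of a negative value is symmetric.

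Continue $e_L$ linearly from $e_L(t_1)$ to $e_L(t_1)-M$ over the interval $[t_1,t_1+M^{-2/3}]$. The impulse response of $G$ is smooth and vanishes at zero, so $z=z(t_1)+O(M^{-1/3})$ on this interval. The contribution of the interval to

$$\int(e^2-e_L^2)=\int(z^2-2ze_L)$$

is therefore $z(t_1)M^{1/3}+O(1)$. For large $M$ this contradicts the first hypothesis. ∎

## IV. Gain and Phase with a Single Reset State

The controller of Theorem 1 has many reset states and changes only the magnitude of the response. In this section the FORE is reset at the zeros of its own input, which is an internal signal of the controller, and the bounds of Theorem 1(ii) are not claimed. Harmonics are suppressed by placing a lead filter before the FORE and its inverse after it, an idea taken from [8].

We use the following case of Mergelyan's theorem [19, Thm. 20.5]: every continuous complex function on a closed half circle is a uniform limit of polynomials.

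**Theorem 3.** Let $G$ and $C_{\mathfrak L}$ be as in Theorem 1. Let $m:(0,\infty)\to\mathbb C$ be continuous, with compact support on which $P(j\omega)\ne0$, and let $\varepsilon>0$. There is a quadratically stabilizing controller (3), containing exactly one FORE, with the following property. For sinusoidal inputs of any frequency $\omega>0$, the error converges from every initial condition to the same periodic function $\bar e$, and

$$\big|\bar e(t)-\operatorname{Im}\big((1-m(\omega))v_0e^{j\omega t}\big)\big|\le\varepsilon|v_0|.$$

Here $v_0$ is as in Theorem 1(iii).

*Proof.* The map $\omega\mapsto1/(1+j\omega)$ sends $[0,\infty]$ homeomorphically onto a half circle. Hence $m/(PF)$, extended by zero, is uniformly approximated by a complex polynomial in $1/(1+j\omega)$. Split its coefficients into real and imaginary parts and multiply by $F$. This gives real, stable, strictly proper $H_1,H_2$, vanishing at $s=0$, with

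$$\big|P(j\omega)\big(H_1(j\omega)+\tfrac{4j}\pi H_2(j\omega)\big)-m(\omega)\big|\le\varepsilon/3\qquad(\omega>0).$$

For $\delta\in(0,1)$ and an integer $l\ge1$, put $V(s)=\big((s+\delta)/(\delta s+1)\big)^l$. Define

$$w=VH_2v,\qquad e_R=\dot w+\delta w,\qquad\dot x=-\delta x+e_R,\qquad q=H_1v+V^{-1}(x-w),$$

where $x$ is reset to zero when $e_R=0$. All filters are proper and stable, so Lemma 1 applies.

The signal $e_R$ is a sinusoid plus a smooth exponentially decaying term, and it does not depend on the resets. If the sinusoid is zero, then $x\to0$. Otherwise the zeros of $e_R$ converge to those of the sinusoid. Then $x$ converges to its periodic regime, except on intervals of vanishing length on which it is bounded. Since $PV^{-1}$ is stable and strictly proper, $e$ converges to a periodic $\bar e$.

After a reset at $t_k$ one has $x-w=-w(t_k)e^{-\delta(t-t_k)}$. In steady state, choose the time origin at a reset and write $w=\operatorname{Im}(w_0e^{j\omega t})$. Integration over half a period gives the known harmonics of a FORE [6], [9]. The even harmonics of $x-w$ vanish, and for odd $n$ the $n$-th phasor is

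$$j\Theta\,\frac{\delta+j\omega}{\delta+jn\omega}\,w_0,\qquad\Theta=\frac2\pi\,\frac{\omega^2(1+e^{-\pi\delta/\omega})}{\omega^2+\delta^2}\in(0,4/\pi).$$

Thus the first harmonic of $Pq$ has phasor $P(H_1+j\Theta H_2)v_0$. It differs from $mv_0$ by at most $\big(\varepsilon/3+|PH_2|\,|\Theta-4/\pi|\big)|v_0|$.

For the other harmonics, $\Theta|\delta+j\omega|/|\delta+jn\omega|\le4/(\pi n)$. Also, $|V(j\omega)|$ is increasing and $\omega^{1/2}|P(j\omega)|$ is bounded. The amplitudes of the harmonics $n\ge3$ of $Pq$ therefore sum to at most

$$c_P\,\omega^{-1/2}|H_2(j\omega)|\,\frac{|V(j\omega)|}{|V(3j\omega)|}\,|v_0|,$$

where $c_P$ depends only on $P$.

Both this bound and $|PH_2|\,|\Theta-4/\pi|\,|v_0|$ are at most $\varepsilon|v_0|/3$ outside a compact interval of $(0,\infty)$ which does not depend on $l$ or $\delta$. On that interval, $\Theta\to4/\pi$ and $|V(j\omega)/V(3j\omega)|\to3^{-l}$ uniformly as $\delta\to0$. Choosing $l$ large and then $\delta$ small completes the proof. ∎

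## V. Illustrative Examples

### A. A Precision Positioning Stage

The stage studied in [11] has the model

$$G(s)=\frac{8695}{s^2+4.36s+7627}.$$

For every stabilizing PID controller with a stable derivative filter, the integral (2) equals zero, and $P(j\omega)\neq0$ for $\omega>0$. Take $\sigma=0.1$ between 1 Hz and 1 kHz, and $\sigma=1$ outside a slightly larger band. By Theorem 1 a reset controller lowers the sensitivity by 20 dB over these three decades, to any desired accuracy. It increases neither the sensitivity at any frequency nor the $L_2$ norm of the error for any input by more than 1%.

### B. An Unstable Non-Minimum Phase Plant

Let

$$G(s)=\frac{1.1-s}{(s-1)(s+1)^2}.$$

Every stabilizing linear controller has $S(1)=0$ and $S(1.1)=1$. The maximum principle applied to $S(s)(s+1)/(s-1)$ gives $\|S\|_\infty\ge21$, whatever the bandwidth. In contrast, Corollary 2 gives a reset controller with $|S_\infty|\le1.01$ at all frequencies and $|S_\infty|\le0.01$ up to 100 rad/s.

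This example also shows that pseudo-sensitivities cannot be superposed. Let $r(t)=e^{-1.1t}$, which has more than 99% of its energy below 100 rad/s. Since $G(1.1)=0$, the Laplace transforms of $e$ and $r$ agree at $s=1.1$. This means that $\int_0^\infty er=\int_0^\infty r^2$, and hence $\|e\|_2\ge\|r\|_2$. The limitation has disappeared for every single sinusoid, but it remains for this broadband input.

## VI. Conclusion

This paper has shown that the waterbed effect does not return when the harmonics of a reset control system are counted exactly. For a known plant, classical reset control lowers the sensitivity of any stabilizing linear design by any profile satisfying Assumption 1. The loop is quadratically stable, it converges at every frequency, and its error is at most $1+\varepsilon$ times that of the linear design in $L_2$ norm for every input. With an internal reset signal, and without the last guarantee, one FORE assigns gain and phase together.

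The order of the first controller grows exponentially with $\lambda LT$, and the second may amplify noise strongly. How much of the improvement can be obtained with low order, with short settling time, or in the presence of noise remains open.

## Appendix I

Every affine function $\ell$ on an interval $I$ with $|I|\ge T/4$ satisfies

$$\sup_I|\ell|+T|\dot\ell|\le\frac cT\int_I|\ell|.\tag{18}$$

**Lemma 8.** Let $T/4\le|I|\le T$, $\nu\in\Omega_2$, $\theta\in\mathbb R$ and $\omega>0$. Let $\varphi$ have Lipschitz constant $o(1)$ and satisfy $|\varphi|\le\varphi_*$, with $\varphi=0$ if $\omega\notin\Omega_2$. Suppose that

$$\int_I|W_{\omega,\varphi}-W_{\nu,\theta}|\le4\eta T.$$

Then there is an affine function $\ell$ of slope $\nu-\omega$ with $|\ell|<\pi/2$ on $I$ and $\int_I|\varphi-\ell|\le c\eta T$. In particular, if $\varphi=0$, then $T|\nu-\omega|\le c\eta$.

*Proof.* The means of the two waves over $I$ differ by at most $16\eta$. The mean of $W_{\nu,\theta}$ is $\pi/(4\nu)+o(1)$, which is at most $D/4+o(1)$. If $\omega\le\pi/(2D)$, the mean of $W_{\omega,0}$ is at least $D/2-o(1)$, which is impossible for small $\eta$. Hence $\omega>\pi/(2D)$, and the mean of $W_{\omega,\varphi}$ is $\pi/(4\omega)+o(1)$. It follows that $|\omega-\nu|\le c\eta$.

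Put $\ell(s)=(\nu-\omega)s+\theta$, so that the phases of the two waves differ by $\varphi-\ell$. On a block of length $\pi/\nu$ this difference varies by at most $c\eta$. For a constant phase difference $\psi$, direct integration gives

$$\int_0^\pi|\Lambda(x+\psi)-\Lambda(x)|\,dx=\Lambda(\psi)(\pi-\Lambda(\psi))\ge\tfrac\pi2\Lambda(\psi).$$

Summing over the blocks in $I$ yields $\int_I\Lambda(\varphi-\ell)\le c\eta T$.

Let $\delta_0=(\pi/2-\varphi_*)/2$. Wherever $\ell$ is within $\delta_0$ of $\pi/2+\pi\mathbb Z$, we have $\Lambda(\varphi-\ell)\ge\delta_0$. If $\ell(I)$ contained a point of $\pi/2+\pi\mathbb Z$, this would happen on a fraction at least $\delta_0/\pi$ of $I$, because $\ell$ is affine. That is impossible for small $\eta$.

After changing $\theta$ by a multiple of $\pi$, we thus have $|\ell|<\pi/2$ on $I$. Then $|\varphi-\ell|\le\pi/2+\varphi_*<\pi$, so $|\varphi-\ell|\le c\Lambda(\varphi-\ell)$. This proves the first claim. The second follows from (18). ∎

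## Appendix II

We use Mecke's formula [20, Thm. 4.1]. For a Poisson process $\Pi$ of rate $\lambda$ on $(0,\infty)$ and a non-negative measurable function $\Gamma$,

$$\mathbb E\sum_{z\in\Pi}\Gamma(z,\Pi)=\lambda\int_0^\infty\mathbb E\,\Gamma(z,\Pi\cup\{z\})\,dz.$$

**Lemma 9.** Let $Z=(t_k)$ and $Z'=(t'_k)$ belong to the space $\mathcal Z$ defined in the proof of Lemma 7. Then

$$\sup_t|q_Z(t)-q_{Z'}(t)|\le(c\eta+o(1))\,\omega\,\|Z-Z'\|.$$

*Proof.* Fix $t$. Put $\delta=\|Z-Z'\|$ and $w(s)=\operatorname{Im}(F(j\omega)e^{j\omega s})$. By (7), $q_Z(t)-q_{Z'}(t)=\mathbb E\,U$, where

$$U=\int_0^\infty\big[k_b^{\tilde Z}-k_b^{\tilde Z'}\big](t,N(\tau))\,w(t-\tau)\,d\tau$$

and the same Poisson process is used for both sets. Let

$$Y=\sum_k\big|\min(N(t-t_k),LT)-\min(N(t-t'_k),LT)\big|.$$

Moving one point of a set by a distance $x$ changes its function $h$ by at most $2Dx$ in $L_1$. Points at or before $t-LT$ do not affect $h$ on $J_t$. Hence Lemma 2(c) gives, for the random sets,

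$$\|\tilde p_t-\tilde p'_t\|_1+\sup|\tilde\kappa_t-\tilde\kappa_t'|\le cY/(\eta T).\tag{19}$$

*Moments of $Y$.* Let $A_k$ be the interval between $t-t_k$ and $t-t'_k$, so that $|A_k|\le\delta$. Then $\lambda Y$ is at most the sum over $k$ of the number of Poisson points in $A_k\cap[0,X]$. At most $c(1+\omega)(1+X)$ of the intervals $A_k$ meet $[0,X]$.

Adding a point to the process does not increase $X$, and it changes $N$ by at most $1/\lambda$. Let $\mathcal G_1$ be defined like $\mathcal G$, with tolerance $\lambda^{-1/4}-\lambda^{-1}$. Then $\Pr(\mathcal G_1^c)\to0$ as $\lambda\to\infty$, and Mecke's formula gives

$$\mathbb E\,Y\le c(1+\omega)T\delta,$$

$$\mathbb E[XY\mathbf 1_{\mathcal G^c}]\le c(1+\omega)\delta\;\mathbb E[X(1+X)\mathbf 1_{\mathcal G_1^c}]=o(1)(1+\omega)\delta.$$

*Outside $\mathcal G$.* The integrand of $U$ vanishes for $\tau>X$. By (19), $|U|\le cXYf(\omega)/\eta$. Hence $\mathbb E[|U|\mathbf 1_{\mathcal G^c}]=o(1)(1+\omega)f(\omega)\delta$.

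*On $\mathcal G$.* For $\lambda^{-1/4}\le\eta/4$, Lemma 2(d) applies to both random sets. If $\omega\notin\Omega_1$, then $U=0$. If $\omega\in\Omega_1$, then both envelopes equal $\kappa=\kappa[1]$, and $\tilde p_t,\tilde p_t'$ are probability densities supported where $T|\nu-\omega|\le c\eta$. Therefore

$$U=\int(\tilde p_t-\tilde p'_t)(\nu)\,\Phi(\nu)\,d\nu,$$

$$\Phi(\nu)=\frac2T\int_0^\infty\kappa\Big(\frac{N(\tau)}T\Big)\operatorname{Re}\big(b(\nu)e^{j\nu N(\tau)}\big)\,w(t-\tau)\,d\tau.$$

Replacing $N(\tau)$ by $\tau$ changes $\Phi$ by $o(1)f(\omega)$. The computation leading to (13), together with (5), then shows that on these supports

$$\big|\Phi(\nu)-\operatorname{Im}\big(b(\omega)\hat\kappa(0)F(j\omega)e^{j\omega t}\big)\big|\le(c\eta^2+o(1))f(\omega).$$

The subtracted term does not depend on $\nu$, and $\int(\tilde p_t-\tilde p_t')=0$. By (19),

$$|U|\le(c\eta+o(1))f(\omega)\,Y/T.$$

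Combining the two cases gives $\mathbb E|U|\le(c\eta+o(1))(1+\omega)f(\omega)\delta$. The claim follows from $(1+\omega)f(\omega)\le2\omega$. ∎

## Appendix III

**Lemma 10.** For every input and every initial condition, the closed loop of Section III has a solution on $[0,\infty)$.

*Proof.* For $\delta>0$, reset at the first zero of $e$, and thereafter at the first zero occurring at least $\delta$ after the previous reset. This defines an error $e_\delta$ and a reset set $Z_\delta$ on $[0,\infty)$.

The signal $v$ does not depend on $\delta$, and $q$ is bounded on compact intervals uniformly in $\delta$. Since $P$ is strictly proper, the functions $e_\delta$ are locally bounded and equicontinuous. Along a sequence $\delta\to0$, $e_\delta$ converges locally uniformly to some $e$, and $Z_\delta$ converges to a closed set $Z$ in the sense of Kuratowski.

Except for countably many $t$, the last point of $Z_\delta\cap[0,t]$ converges to the last point of $Z\cap[0,t]$, or both sets are eventually empty. By dominated convergence, applied stage by stage, the states converge almost everywhere to those generated by $Z$. Hence $e$ is the corresponding error, and it vanishes on $Z$.

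Every zero of $e_\delta$ lies within $\delta$ of $Z_\delta$. On a compact interval disjoint from $Z$, the function $e_\delta$ therefore has no zero for small $\delta$, so $e$ does not take both signs there. ∎
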